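\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\clip}{clip}

\title{Chart Auto-Encoders of Optimal Size for Manifolds of Positive Reach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schonsheck, Chen and Lai proved that a chart auto-encoder can reconstruct a compact $d$-dimensional manifold in $\RR^m$ with uniform error $\epsilon$, using about $\epsilon^{-d}$ samples and $m\epsilon^{-d-d^2/2}$ parameters. We determine the optimal order of both quantities, up to constants that depend only on $d$. For manifolds of reach at least $\tau$ and volume at most $V$, put $K=V/\tau^d$ and $N=K(\tau/\epsilon)^{d/2}$. The optimal sample size at confidence $1-\nu$ has order $N\log(N/\nu)$, and the optimal number of ReLU network parameters has order
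\[
mK+m\log\Big(1+\frac{N}{\log m}\Big)+\sqrt{mN}.
\]
No relation between the ambient dimension and the accuracy is assumed. One construction attains both bounds, with a number of charts bounded in terms of $d$. Its charts agree exactly on their overlaps, and the decoded set is a manifold that is ambient isotopic and almost isometric to the data manifold. The lower bounds do not assume these properties, so exact topology costs only a constant factor.
\end{abstract}

\section{Introduction}\label{sec:intro}

An auto-encoder describes a data set by a map into a latent space of small dimension and a map back. When the data fill a closed $d$-dimensional manifold $\M\subset\RR^m$, one copy of $\RR^d$ cannot provide global coordinates. The \emph{chart auto-encoder} (CAE) of Schonsheck, Chen and Lai~\cite{SCL} therefore uses several overlapping latent charts. Their universal manifold approximation theorem \cite[Theorem~2]{SCL} bounds the number of samples and parameters that suffice to reconstruct every point of $\M$ within $\epsilon$. In a footnote they suggest that the number of parameters might be reduced to order $\epsilon^{-d}$.

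Two questions arise. The first is how large a CAE has to be. Since $m$ is large in applications, the answer should account for $m$ as well as $\epsilon$. The second is whether a small CAE can have the right topology. Suppose, for example, that a circle in $\RR^3$ is covered by two arcs and each arc is approximated separately. The two decoded arcs will usually be disjoint, however small the error, and the loop is lost. A common triangulation would close the loop, but listing its vertices takes many parameters.

We answer both questions under the hypotheses of~\cite{SCL}. Table~\ref{tab} compares the bounds for fixed reach and volume. Theorems~\ref{thm:main} and~\ref{thm:lower} give matching upper and lower bounds in the ambient dimension, reach, volume and accuracy simultaneously, without logarithmic gaps.

\begin{table}[ht]
\centering
\caption{Cost of uniform error $\epsilon$, up to constants, for fixed $d$, reach, volume and confidence.}\label{tab}
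\begin{tabular}{llll}
\toprule
 & Samples & Parameters & Depth\\
\midrule
\cite[Theorem 2]{SCL} & $\epsilon^{-d}\log\frac1\epsilon$ & $m\,\epsilon^{-d-d^2/2}\log^{1+d/2}\frac1\epsilon$ & $\log\frac1\epsilon$\\[2pt]
Theorem~\ref{thm:main}(a) & $\epsilon^{-d/2}\log\frac1\epsilon$ & $m\log\frac1\epsilon+\sqrt m\,\epsilon^{-d/4}$ & unrestricted\\[2pt]
Theorem~\ref{thm:main}(b) & $\epsilon^{-d/2}\log\frac1\epsilon$ & $m\,\epsilon^{-d/2}$ & $\log\min\{m,\frac1\epsilon\}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

The theory of CAEs was continued in~\cite{SMKCL}, which uses linear encoders and bounds the size of each decoder through the distortion and smoothness of its chart. Liu, Havrilla, Lai and Liao~\cite{LHLL} analyze empirical risk minimization. Up to logarithms and powers of $m$, they reach root mean square error $\epsilon$ with $\epsilon^{-d-2}$ samples and $\epsilon^{-d}$ parameters. Yan, Lai and Liao~\cite{YLL} extend that analysis to Gaussian noise. These two papers allow noisy inputs, which we do not consider. Paluzo-Hidalgo and Ike~\cite{PI} study which invariants survive when learned charts are only approximately consistent.

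Our sample exponent is known in statistics. The minimax Hausdorff error for estimating a manifold of positive reach from noiseless data is $(\log n/n)^{2/d}$ \cite{GPVW,KZ}. It is attained by triangulations with the correct topology~\cite{AL} and by local convex hulls~\cite{Divol}. We borrow the use of convex combinations and the coupon-collector lower bound from this literature. Our contribution is the size of the network that achieves this accuracy.

For scalar functions, bit extraction~\cite{BMM} lets very deep networks approximate a $C^2$ function of $d$ variables with about $\epsilon^{-d/4}$ parameters \cite{Y18,YZ,Siegel}. See~\cite{Nagler} for recent sharp width--depth bounds and~\cite{VYS} for memorization. We use the block storage and multiscale expansions of these works. Applied to each coordinate of a known chart, they give the exponent $d/4$ with a factor of at least $m$. They give neither injective decoders nor agreement between charts. To our knowledge, the optimal joint dependence on $m$, $V$, $\tau$ and $\epsilon$ has not been found before, with or without exact agreement.

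Several other ideas are borrowed. Building a manifold by composing partial projections is the method of Fefferman, Ivanov, Kurylev, Lassas and Narayanan~\cite{FIKLN}; related layers appear in~\cite{PPRSM}. The upward pass in Lemma~\ref{lem:fade} is the tree approximation of the Euclidean norm due to Ben-Tal and Nemirovski~\cite{BN}. The code in Lemma~\ref{lem:code} is a form of adaptive quantization~\cite{Jayant}, and our treatment of coarse scales uses the table-sharing trick of~\cite{ADKF}. The parameter lower bounds count sign patterns, following \cite{Warren,GJ}.

\section{Background on Manifolds and Networks}\label{sec:background}

Throughout, $1\le d<m$. The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $d$. We write $\|\cdot\|$ for the Euclidean and operator norms, $t_+=\max\{t,0\}$, and $\cl(t)=\min\{t_+,1\}$.

Let $\mathfrak M=\mathfrak M(d,m,\tau,V)$ be the class of smooth compact $d$-dimensional submanifolds of $\RR^m$ without boundary whose reach is at least $\tau$ and whose volume is at most $V$. Connectedness is not required. Since $V$ is only an upper bound, we assume $V\ge\tau^d$. By \cite[Theorem~4.18]{Federer}, the reach is at least $\tau$ if and only if
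\begin{equation}\label{eq:federer}
\dist(y-x,T_x\M)\le \|y-x\|^2/(2\tau)\qquad(x,y\in\M).
\end{equation}
In that case the largest principal angle $\vartheta$ between $T_x\M$ and $T_y\M$ satisfies $\sin(\vartheta/2)\le\|x-y\|/(2\tau)$ \cite{BLW}. The orthogonal projections onto these spaces therefore obey
\begin{equation}\label{eq:tangent}
\|\Pi_x-\Pi_y\|\le\|x-y\|/\tau .
\end{equation}
A set $X\subset\M$ is \emph{$h$-dense} if every point of $\M$ is within $h$ of $X$.

A \emph{network} is a directed acyclic graph in which each non-input node computes an affine function of its predecessors, optionally followed by the ReLU $t\mapsto t_+$. The outputs are distinct non-input nodes. The \emph{size} is the number of parameters, namely one real weight per edge and one real bias per non-input node. The \emph{depth} is the length of a longest path. Skip connections are allowed, as in~\cite{Y18}. The maximum and minimum of two numbers are computed exactly by networks of constant size.

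\section{Optimal Manifold Approximation}\label{sec:theory}

A \emph{CAE with $L$ charts} consists of networks
\[
\PP_\alpha:\RR^m\to\RR,\qquad \E_\alpha:\RR^m\to\RR^d,\qquad \G_\alpha:\RR^d\to\RR,\qquad \D_\alpha:\RR^d\to\RR^m\qquad(1\le\alpha\le L).
\]
The chart predictor $\PP_\alpha$ specifies the domain $\M_\alpha=\{x\in\M:\PP_\alpha(x)>0\}$, and $\G_\alpha$ specifies the latent chart $\Z_\alpha=\{z:\G_\alpha(z)>0\}$. The \emph{decoded set} is $\widehat\M=\bigcup_\alpha\D_\alpha(\Z_\alpha)$. The size of the CAE is the total size of these networks. As in~\cite{SCL}, the charts may share an initial encoder and a final decoder, each counted once.

\paragraph{Faithful and exact representations.}
Our lower bounds concern the first notion below, and our construction satisfies the second.

\begin{definition}[Two-sided faithful representation]\label{def:faithful}
A CAE is a \emph{two-sided $\epsilon$-faithful representation} of $\M$ if
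\begin{enumerate}
\item[(i)] the $\M_\alpha$ cover $\M$, and every $x\in\M_\alpha$ satisfies $\E_\alpha(x)\in\Z_\alpha$ and $\|x-\D_\alpha\circ\E_\alpha(x)\|\le\epsilon$;
\item[(ii)] every point of $\widehat\M$ is within $\epsilon$ of $\M$.
\end{enumerate}
\end{definition}

Condition (i) is the $\epsilon$-faithfulness of~\cite{SCL}. Condition (ii) is automatic there, because the latent space is defined as the image of $\M$. We state it because our model must describe its own latent charts. It excludes a decoder that sweeps through a fine ambient grid without knowing where $\M$ is.

\begin{definition}[Exact representation]\label{def:exact}
A two-sided $\epsilon$-faithful representation of $\M\in\mathfrak M$ is \emph{exact} if each $\E_\alpha:\M_\alpha\to\Z_\alpha$ is a homeomorphism and there is a single map $F:\M\to\RR^m$ with
\[
\D_\alpha\circ\E_\alpha=F\ \text{ on }\M_\alpha\ \text{ for all }\alpha,\qquad \Lip(F-\id)\le\sqrt{\epsilon/\tau}.
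\]
\end{definition}

Here the Lipschitz constant refers to the Euclidean distance on $\M$. A small uniform error does not by itself make $F$ injective, since nearby points can be identified. For this reason we use the following statement in place of \cite[Theorem~1]{SCL}.

\begin{theorem}\label{thm:topology}
Consider an exact $\epsilon$-faithful representation with $\epsilon<\tau$. Form $\Z$ from $\bigsqcup_\alpha\Z_\alpha$ by identifying codes with the same decoded point. Then the encoders and decoders induce homeomorphisms $\M\to\Z\to\widehat\M$, and $\widehat\M$ is ambient isotopic to $\M$. The map $F$ changes Euclidean distances and lengths of curves by factors in $[1-\sqrt{\epsilon/\tau},\,1+\sqrt{\epsilon/\tau}]$.
\end{theorem}

\subsection{Main Theoretical Results}

Set
\[
K=\frac V{\tau^d},\qquad N=K\Big(\frac\tau\epsilon\Big)^{d/2},\qquad
\Psi(K,N)=mK+m\log\Big(1+\frac N{\log m}\Big)+\sqrt{mN}.
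\]

\begin{theorem}[Optimal manifold approximation]\label{thm:main}
Let $\M\in\mathfrak M$, $0<\epsilon<\tau/2$ and $0<\nu<1$. Let $X$ consist of
\[
n\ge C\,N\log(N/\nu)
\]
independent uniform points of $\M$. From $X,d,\tau,\epsilon$ one can construct a CAE which, with probability at least $1-\nu$, is an exact $\epsilon$-faithful representation of $\M$, has at most $C$ charts, and meets whichever of the following bounds is prescribed:
\begin{enumerate}
\item[(a)] size at most $C\,\Psi(K,N)$;
\item[(b)] size at most $CmN$ and depth at most $C\log(2\min\{m,N\})$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Matching lower bounds]\label{thm:lower}
Let $m>d$, $V\ge C\tau^d$ and $0<\epsilon\le c\tau$.
\begin{enumerate}
\item[(a)] For some $\M\in\mathfrak M$, every two-sided $\epsilon$-faithful CAE has size at least $c\,\Psi(K,N)$. This holds for any depth, weights and number of charts, even if only the $\G_\alpha$ and $\D_\alpha$ are counted.
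\item[(b)] Let $0<\nu\le1/4$. Suppose that, for every $\M\in\mathfrak M$, a procedure given $n$ independent uniform samples returns a two-sided $\epsilon$-faithful CAE with probability at least $1-\nu$. Then $n\ge cN\log(N/\nu)$.
\end{enumerate}
\end{theorem}

The three terms of $\Psi$ have different origins. The first pays for placing $K$ pieces of size $\tau$ in $\RR^m$. The third is the square root of the number $mN$ of bits needed for the fine shape. The second pays for writing $m$ output coordinates once per dyadic scale, except that scales with fewer than about $\log m$ vertices can be written together. None of the terms can be dropped. For bounded $K$, the value of $\Psi$ has order $m$ when $N\le\log m$, order $m\log m$ when $N=m$, and order $\sqrt{mN}$ when $N\ge m\log^2m$.

\begin{remark}
The lower bound uses disconnected manifolds when $K$ is large. Running its proof with one sphere shows that the dependence on $m$ and $\epsilon$ is also sharp among connected manifolds, with constants that may then depend on $K$.
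\end{remark}

\paragraph{Sketch of proof.}
Take $\tau=1$. With high probability the sample is $h$-dense for some $h\asymp\sqrt\epsilon$. We write $\M$ as a union of $O(K)$ graphs. Convex combinations of samples determine the graph maps on a grid with error $O(h^2)$. The next theorem stores all of these maps in one network. In it, $e_1$ is the first coordinate vector and
\[
\Omega=\bigcup_{i=0}^{k-1}\big([0,1]^d+2ie_1\big),\qquad \V_j=\Omega\cap2^{-j}\ZZ^d .
\]

\begin{theorem}[Local chart approximation]\label{thm:local}
Let $f:\Omega\to\RR^m$ have an $A$-Lipschitz derivative on each cube. Suppose $\|\tilde f(v)-f(v)\|\le A4^{-J}$ for all $v\in\V_J$. From $A$ and the values $\tilde f(v)$ one can construct a network $\psi$ of size $O(\Psi(k,k2^{Jd}))$ such that, on each cube,
\[
\sup\|\psi-f\|\le CA4^{-J},\qquad \Lip(\psi-f)\le CA2^{-J}.
\]
The same estimates hold for a network of size $O(mk2^{Jd})$ and depth $O(1)$ whose values lie in the span of the $\tilde f(v)$.
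\end{theorem}

The approximate graphs do not fit together. We sort them into boundedly many groups of well-separated graphs and push the data onto one group after another. The composite map is $F$. A point of chart $\alpha$ passes through $d$ coordinates at stage $\alpha$, and cutting the computation there gives $\E_\alpha$ and $\D_\alpha$. Thus all charts compute the same map $F$. The lower bounds compare the number of well-separated perturbations of a union of spheres with the number of sets that small networks can decode. Full proofs are in Appendix~\ref{sec:proofs}.

\section{Network Architecture}\label{sec:arch}

We describe the CAE of Theorem~\ref{thm:main}(a). Rescaling inputs and outputs allows us to take $\tau=1$ from now on. Fix $r=1/(1000\sqrt d)$, and suppose that $X$ is $h$-dense, where $h=c\sqrt\epsilon$ with $c$ sufficiently small.

\paragraph{Local Coordinates.}
Let $p_0,\dots,p_{k-1}$ be a maximal $r/4$-separated subset of $X$. Color it greedily so that points at distance less than $1/10$ receive different colors, and let $\I_1,\dots,\I_L$ be the index sets of the colors. Lemma~\ref{lem:sample} estimates an orthonormal tangent frame $U_i\in\RR^{m\times d}$ at $p_i$. Put $\pi_i(x)=U_i^\top(x-p_i)$, and let $f_i$ be the local inverse of $\pi_i|_\M$ given by Lemma~\ref{lem:graph}. Patch $i$ is placed at $o_i=20\,r\,i\,e_1$ in the latent space. Theorem~\ref{thm:local} will supply a network $\psi$ such that, for every $i$,
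\begin{equation}\label{eq:psi}
\sup\|\psi(o_i+\cdot)-f_i\|\le Ch^2,\qquad \Lip\big(\psi(o_i+\cdot)-f_i\big)\le Ch\qquad\text{on }[-5r,5r]^d .
\end{equation}

\paragraph{Blending.}
Patching usually multiplies a vector $y$ by a cutoff $\chi$. A ReLU network cannot do this exactly, and coordinatewise substitutes introduce constants that grow with $m$. We use the following replacement.

\begin{lemma}\label{lem:fade}
There are networks $\rho:\RR^m\to\RR$ and $H:[0,1]\times\RR^m\to\RR^m$ of size $O(m)$ and depth $O(\log 2m)$ such that
\[
\|y\|\le\rho(y)\le2\|y\|,\qquad H(0,y)=0,\qquad H(1,y)=y\ \text{ if }\|y\|\le1,
\]
and $\Lip(H)$ is at most an absolute constant.
\end{lemma}

\paragraph{Stages.}
The selector $s_i(x)=\cl(2-50\rho(x-p_i))$ equals $1$ when $\|x-p_i\|\le1/100$ and vanishes when $\|x-p_i\|\ge1/25$. Selectors of one color have disjoint supports. With $\clip(w;t)=\max\{-t,\min\{t,w\}\}$ applied coordinatewise, define
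\begin{align*}
\phi_\alpha(x)&=\sum_{i\in\I_\alpha}\clip\big(o_i+\pi_i(x);\,(1+20rk)s_i(x)\big),\\
\chi_\alpha(x)&=\sum_{i\in\I_\alpha}\min\big\{s_i(x),\ \cl(2-\|\pi_i(x)\|_\infty/r)\big\},\\
S_\alpha(x)&=x+\gamma_\alpha H\Big(\chi_\alpha(x),\ \frac{\psi(\phi_\alpha(x))-x}{\gamma_\alpha}\Big).
\end{align*}
The numbers $\gamma_\alpha\asymp h^2$ are fixed in the proof. Let $F_0=\id$ and $F_\alpha=S_\alpha\circ F_{\alpha-1}$.

\paragraph{Chart Encoders and Decoders.}
We cut the composition at stage $\alpha$:
\begin{equation}\label{eq:ED}
\E_\alpha=\phi_\alpha\circ F_{\alpha-1},\qquad \D_\alpha=S_L\circ\dots\circ S_{\alpha+1}\circ\psi .
\end{equation}

\paragraph{Chart Prediction.}
Finally, with $x'=F_{\alpha-1}(x)$, set
\[
\PP_\alpha(x)=\sum_{i\in\I_\alpha}\big(\min\{s_i(x'),\,r-\|\pi_i(x')\|_\infty\}\big)_+,\qquad
\G_\alpha(z)=\sum_{i\in\I_\alpha}\big(r-\|z-o_i\|_\infty\big)_+ .
\]
Each latent chart is thus a union of disjoint open cubes in $\RR^d$.

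\section{Conclusions}

We have found the worst-case sample size and parameter count of chart auto-encoders on manifolds of positive reach, up to factors depending only on the intrinsic dimension. Both optima are compatible with exact agreement of the charts and with near preservation of geodesic distances. The networks are constructed directly from the sample, and we make no claim about gradient training. As usual with bit extraction, those of optimal size are deep and use weights of high precision; Theorem~\ref{thm:main}(b) uses no bit extraction. We leave open the best constants in $d$, the sharp size at a prescribed depth, and the sharp dependence on volume among connected manifolds.

\appendix
\section{Proofs}\label{sec:proofs}

\paragraph{Proof of Theorem~\ref{thm:topology}.}
The bound $\Lip(F-\id)\le\sqrt{\epsilon/\tau}<1$ gives the claim about distances, and hence the claim about lengths. In particular, $F$ is a homeomorphism onto $F(\M)=\widehat\M$. The maps $\E_\alpha^{-1}$ form a continuous open surjection $\bigsqcup_\alpha\Z_\alpha\to\M$. Since $\D_\alpha=F\circ\E_\alpha^{-1}$ on $\Z_\alpha$, its fibers are the classes that define $\Z$. It therefore induces a homeomorphism $\Z\to\M$. By Kirszbraun's theorem, $F-\id$ extends to a map $g:\RR^m\to\RR^m$ with $\Lip(g)<1$. By the contraction principle, $\id+tg$ is a homeomorphism of $\RR^m$ for each $t\in[0,1]$. This is the required isotopy. \qed

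\subsection{Network modules}

\paragraph{Proof of Lemma~\ref{lem:fade}.}
Pad with zeros so that $m\ge2$ is a power of two. Place the coordinates at the leaves of a complete binary tree, with the leaves at height $0$.

For height $\ell\ge1$, let $q=16\ell^2$ and let $u_1,\dots,u_q\in\RR^2$ be the $q$th roots of unity in cyclic order. Every $a\in\RR^2$ is uniquely $\sum_j\xi_j(a)u_j$ with nonnegative coefficients supported on two cyclically adjacent indices. Each $\xi_j$ is the positive part of the minimum of two linear forms. Define
\[
\rho_\ell(a)=\sum_j\xi_j(a),\qquad
\Gamma_\ell(t,a)=\sum_j\min\Big\{\xi_j(a),\Big(t-\sum_{i<j}\xi_i(a)\Big)_+\Big\}\,u_j .
\]
These networks have size $O(\ell^4)$ and bounded depth. They satisfy
\[
\|a\|\le\rho_\ell(a)\le\|a\|/\cos(\pi/q),\qquad \Gamma_\ell(0,a)=0,\qquad \Gamma_\ell(\rho_\ell(a),a)=a .
\]
If $a$ has nonnegative coordinates, then $0\le\Gamma_\ell(t,a)\le a$ coordinatewise, because $4$ divides $q$.

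In an upward pass, give leaf $i$ the value $n_i=y_i$. Give a node $v$ of height $\ell$ the value $n_v=\rho_\ell(a_v)$, where $a_v$ is the pair of values of its children. Let $\rho(y)$ be the value at the root. The bounds on $\rho$ follow from $\prod_\ell\cos(\pi/(16\ell^2))>1/2$.

In a downward pass, put $t_{\rm root}=\min\{2\chi,\rho(y)\}$ and give the children of $v$ the pair of $t$-values $\Gamma_\ell(t_v,a_v)$. Let $H(\chi,y)$ be the vector of $t$-values at the leaves. By induction, $0\le t_v\le n_v$ at all internal nodes. If $\chi=0$, every $t_v$ vanishes. If $\chi=1$ and $\|y\|\le1$, then $t_v=n_v$ everywhere. The total size is $\sum_\ell m2^{-\ell}O(\ell^4)=O(m)$, and the depth is $O(\log m)$.

It remains to bound the Lipschitz constant. Move $(\chi,y)$ along a line segment and denote derivatives by dots. Split the segment into finitely many pieces on which all values are affine, each $a_v$ stays in one closed sector, and each minimum keeps one branch. At a node, write $a=\xi u+\xi'u'$, where $u$ is the generator of the sector with the smaller index. Then $n=\xi+\xi'$, and $\Gamma_\ell(t,a)$ equals either $tu$ or $tu'+\xi(u-u')$. Put $w=\dot\xi(u-u')$. Then
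\[
\dot a=\dot n\,u'+w,\qquad \dot\Gamma_\ell\in\{\dot t\,u,\ \dot t\,u'+w\},\qquad |\langle u',w\rangle|=\delta_\ell\|w\|,\quad\delta_\ell=\sin\frac{\pi}{16\ell^2}.
\]
Consequently
\[
\dot n^2+\|w\|^2\le\frac{\|\dot a\|^2}{1-\delta_\ell},\qquad \|\dot\Gamma_\ell\|^2\le(1+\delta_\ell)(\dot t^2+\|w\|^2).
\]
Let $A_\ell,B_\ell,T_\ell$ be the sums of $\dot n^2,\|w\|^2,\dot t^2$ over the nodes of height $\ell$. We obtain
\[
A_\ell+B_\ell\le A_{\ell-1}/(1-\delta_\ell),\qquad T_{\ell-1}\le(1+\delta_\ell)(T_\ell+B_\ell).
\]
As $\sum_\ell\delta_\ell<\infty$, the first recursion gives $\dot\rho^2+\sum_\ell B_\ell\le C\|\dot y\|^2$. The second then gives
\[
\|\dot H\|^2=T_0\le C\Big(4\dot\chi^2+\dot\rho^2+\sum_\ell B_\ell\Big)\le C(\dot\chi^2+\|\dot y\|^2),
\]
with absolute constants. \qed

\medskip
The next lemma is the standard bit extraction technique \cite{BMM,Y18}, in the form we need.

\begin{lemma}\label{lem:bits}
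(a) A network of size $O(l)$ computes the binary digits of $\lfloor t\rfloor$, and hence $\lfloor t\rfloor$, for every $t\in[0,2^l)$ whose fractional part is at most $7/8$.

(b) Given $\omega_0,\dots,\omega_{T-1}\in\{0,1\}^l$, a network $\RR\to[0,1]^l$ of size $O(l+\sqrt{lT})$ maps each integer $i\in[0,T)$ to $\omega_i$.
\end{lemma}

\begin{proof}
(a) For $j=l-1,\dots,0$, output $b_j=\cl(8(t-2^j)+1)$ and replace $t$ by $t-2^jb_j$. At each step either $t\ge2^j$ or $t\le2^j-1/8$, so the digit is correct.

(b) Split the list into blocks of $b=\lceil\sqrt{T/l}\,\rceil$ words, padding the last one, and read each block as an integer with $bl$ digits. Two piecewise linear functions with $O(\lceil T/b\rceil)$ breakpoints send $i$ to the integer of its block and to its position $i'$ in that block. Extract the digits by (a). Compute the indicators $(1-|i'-j|)_+$ for $0\le j<b$. The product of two bits $x,y$ is $(x+y-1)_+$, so selecting the right word costs $O(bl)$. Finally apply $\cl$ to each output. The size is $O(T/b+bl)=O(l+\sqrt{lT})$.
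\end{proof}

The coordinates of a unit vector can have very different magnitudes, so rounding them to a common fixed-length format uses order $m\log m$ bits. The following code uses $O(m)$ bits and has a decoder of linear size.

\begin{lemma}\label{lem:code}
There are $l=O(m)$ and a network $Q:[0,1]\times[0,1]^l\to\RR^m$ of size $O(m)$ such that $Q(0,\cdot)=0$ and the following holds. For every $y$ with $\|y\|\le1$ there are $\omega\in\{0,1\}^l$ and $q\in\RR^m$ with $\|q-y\|\le1/8$ and $Q(\mu,\omega)=\mu q$ for all $\mu\in[0,1]$.
\end{lemma}

\begin{proof}
Use the indices $-m,\dots,m$, with $y_i=0$ for $i\le0$. Let $a_i$ be the least integer power of two that is at least $\max\{|y_i|,2^{-m}\}$, and put $w_i=\max_ja_j2^{-|i-j|}$. Then
\[
|y_i|\le w_i\le1,\qquad w_{-m}=2^{-m},\qquad w_{i+1}/w_i\in\{\tfrac12,1,2\},
\]
and
\[
\sum_iw_i^2\le\tfrac53\sum_ja_j^2\le\tfrac53\big(4+(2m+1)4^{-m}\big)<9 .
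\]
For $1\le i\le m$, let $\kappa_i\in\{-12,\dots,12\}$ be an integer nearest to $12y_i/w_i$, and set $q_i=\kappa_iw_i/12$. Then $\|q-y\|\le3/24$.

The word $\omega$ has one indicator bit for each possible value of each ratio $w_{i+1}/w_i$ and of each $\kappa_i$. Call these bits $\omega_{i,\sigma}$ and $\omega'_{i,\kappa}$. The network computes $t_{-m}=2^{-m}\mu$ and
\[
t_{i+1}=\sum_{\sigma\in\{1/2,1,2\}}\sigma\,(t_i+\omega_{i,\sigma}-1)_+,\qquad
Q_i=\sum_{\kappa=-12}^{12}\frac\kappa{12}\,(t_i+\omega'_{i,\kappa}-1)_+ .
\]
On the word just described, induction gives $t_i=\mu w_i\in[0,1]$, so $Q_i=\mu q_i$. If $\mu=0$, all $t_i$ and $Q_i$ vanish for every $\omega\in[0,1]^l$.
\end{proof}

\subsection{Upper bounds}

\paragraph{Proof of Theorem~\ref{thm:local}.}
Rescale so that $A=1$, and write $N_j=k2^{jd}\asymp|\V_j|$. The hyperplanes $w_i\in\ZZ$ and $w_i-w_{i'}\in\ZZ$ cut $\RR^d$ into the standard (Kuhn) triangulation. Its dyadic rescalings are nested. Its hat function at the origin is
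\[
\lambda(w)=\big(1-\max_i(w_i)_+-\max_i(-w_i)_+\big)_+ ,
\]
which is a network of size $O(1)$ and vanishes when $\|w\|_\infty\ge1$. Put $\lambda_{j,v}(z)=\lambda(2^j(z-v))$ and $I_jg=\sum_{v\in\V_j}g(v)\lambda_{j,v}$.

An affine map whose values at the vertices of a level-$j$ simplex have norm at most $\delta$ is bounded by $\delta$ on that simplex, and its derivative is bounded by $C2^j\delta$. Subtracting a first-order Taylor polynomial of $f$ on each simplex, we deduce that on each cube
\begin{equation}\label{eq:interp}
\max_{\V_j}\|g-f\|=O(4^{-j})\quad\Longrightarrow\quad \sup\|I_jg-f\|=O(4^{-j}),\quad \Lip(I_jg-f)=O(2^{-j}).
\end{equation}
Thus $\psi=I_J\tilde f$ proves the last assertion of the theorem. Also, for $1\le j\le J$,
\[
I_j\tilde f-I_{j-1}\tilde f=\sum_{v\in\V_j}b_{j,v}\lambda_{j,v}\ \text{ on }\Omega,\qquad b_{j,v}=\tilde f(v)-I_{j-1}\tilde f(v),\qquad\|b_{j,v}\|\le C4^{-j}.
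\]

\emph{Step 1: coarse scales.} Let $j_0$ be the largest $j\in\{0,\dots,J\}$ with $N_j\le c_0\log m$, or $0$ if there is none. The constant $c_0=c_0(d)$ is chosen below. We construct a network $\psi_{j_0}$ of size $O(mk)$ which is piecewise affine at level $j_0$ and within $C4^{-j_0}$ of $I_{j_0}\tilde f$ on $\Omega$.

The term $I_0\tilde f$ is computed exactly at cost $O(mk)$, which settles the case $j_0=0$. If $j_0\ge1$, define for each output coordinate $i$
\[
\sigma_i^2=\sum_{j=1}^{j_0}\frac{2^{-(j_0-j)}}{|\V_j|}\sum_{v\in\V_j}\big(4^j(b_{j,v})_i\big)^2,\qquad\text{so that}\quad\sum_i\sigma_i^2\le C .
\]
Round $(b_{j,v})_i$ toward zero to a number $\sigma_i4^{-j}8^{-(j_0-j)}n_{i,j,v}$ with $n_{i,j,v}\in\ZZ$, taking $n_{i,j,v}=0$ if $\sigma_i=0$. This changes $b_{j,v}$ by at most $C4^{-j_0}2^{-(j_0-j)}$ in norm. Adding the rounded expansions to $I_0\tilde f$ defines $\psi_{j_0}$ with the required error.

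For fixed $i$ and $j$, the integers $n_{i,j,v}$ have root mean square, and hence mean absolute value, at most $16^{j_0-j}$. For an integer $a\ge1$, at most $2^T\binom{(a+1)T}{T}\le(2e(a+1))^T$ vectors of $\ZZ^T$ have $\ell_1$-norm at most $aT$. The number of possible arrays $(n_{i,j,v})_{j,v}$ is therefore at most
\[
\exp\Big(C\sum_{j\le j_0}N_j(1+j_0-j)\Big)\le\exp(CN_{j_0})\le\sqrt m,
\]
if $c_0$ is small. So coordinate $i$ of $\psi_{j_0}-I_0\tilde f$ is $\sigma_i$ times one of at most $\sqrt m$ scalar functions. Each of them is a combination of $|\V_{j_0}|=O(\log m)$ hat functions. Computing each once and connecting it to its outputs costs $O(\sqrt m\log m+m)=O(m)$.

\emph{Step 2: fine scales.} Let $\Theta=\Theta(d)$ be large. We construct maps $\psi_j$, piecewise affine at level $j$, with
\begin{equation}\label{eq:invariant}
\max_{\V_j}\|\psi_j-\tilde f\|\le\Theta4^{-j}/8\qquad(j_0\le j\le J).
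\end{equation}
Step 1 gives this for $j=j_0$. If it holds for $j-1$, then for $v\in\V_j$
\[
\|\tilde f(v)-\psi_{j-1}(v)\|\le\|b_{j,v}\|+\Theta4^{-j}/2\le\Theta4^{-j}.
\]
Apply Lemma~\ref{lem:code} to $(\tilde f(v)-\psi_{j-1}(v))/(\Theta4^{-j})$ to obtain a word $\omega_{j,v}$ and a vector $q_{j,v}$. Then
\begin{equation}\label{eq:level}
\psi_j=\psi_{j-1}+\Theta4^{-j}\sum_{v\in\V_j}q_{j,v}\lambda_{j,v}
\end{equation}
satisfies \eqref{eq:invariant}. By \eqref{eq:interp}, $\psi=\psi_J$ has the asserted accuracy.

\emph{Step 3: evaluation of one scale.} We compute the sum in \eqref{eq:level} exactly on $\Omega$ at cost $O(m+\sqrt{mN_j})$. It suffices to treat, for each $s\in\{0,1,2\}^d$, the vertices $v=2^{-j}(3n-s)$ with $n\in\ZZ^d$. Put $t=(2^jz+s)/3$, so that $\lambda_{j,v}(z)=\lambda(3(t-n))$. Apply the floor network of Lemma~\ref{lem:bits}(a) to the numbers $t_i+1/2$ and $t_i+3/8$. Call the resulting vectors $n'$ and $n''$, and set
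\[
\mu=\min\{\lambda(3(t-n')),\ \lambda(3(t-n''))\}.
\]
The first floor can fail only if the fractional part of $t_i$ lies in $(3/8,1/2)$, and the second only if it lies in $(1/2,5/8)$. There are two cases.
\begin{itemize}
\item If $\|t-n\|_\infty<1/3$ for some $n\in\ZZ^d$, then $n'=n''=n$. Thus $\mu$ is the value of the only hat function of this class that can be nonzero at $z$.
\item Otherwise all these hat functions vanish, and some $t_i$ is at distance at least $1/3$ from $\ZZ$. At least one of $n_i',n_i''$ is an integer, so $\mu=0$ as well.
\end{itemize}
If $z\in\Omega$ and $\mu>0$, the corresponding vertex $v$ belongs to $\V_j$. A linear function of $n$ gives these vertices distinct integer addresses in $[0,CN_j]$. Feed the address of $n'$ to the network of Lemma~\ref{lem:bits}(b) that stores the words $\omega_{j,v}$, and feed its output together with $\mu$ to $Q$. The result is $\mu q_{j,v}$ if $\mu>0$. If $\mu=0$ it is zero, whatever the address. The cost is $O(\log(2N_j)+m+\sqrt{mN_j})=O(m+\sqrt{mN_j})$.

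Summing over scales, $\psi$ has size $O(mk+m(J-j_0)+\sqrt{mN_J})$. If $j_0<J$, then $N_{j_0+1}>c_0\log m$, so $J-j_0\le C+C\log(1+N_J/\log m)$. The size is therefore $O(\Psi(k,N_J))$. \qed

\medskip
The next two lemmas record standard geometric facts with constants independent of $m$. Recall that $\tau=1$.

\begin{lemma}\label{lem:graph}
Let $p\in\M$, and let $U\in\RR^{m\times d}$ have orthonormal columns with $\|UU^\top-\Pi_p\|\le1/10$. Put $\pi(x)=U^\top(x-p)$ and $\mathcal B=\{x\in\M:\|x-p\|\le1/10\}$. Then $\|\pi(x)-\pi(y)\|\ge0.9\|x-y\|$ on $\mathcal B$, and $\pi(\mathcal B)$ contains the ball $\{\|u\|\le1/20\}$. On this ball the inverse $f$ of $\pi|_{\mathcal B}$ satisfies $\Lip(f)\le2$ and $\Lip(Df)\le C$. Moreover, for $a\le1/10$ the points of $\M$ within $a$ of $p$ have volume at least $ca^d$.
\end{lemma}

\begin{proof}
For $x\in\mathcal B$, \eqref{eq:tangent} gives $\|UU^\top-\Pi_x\|\le1/5$. With \eqref{eq:federer}, this gives $\|(I-UU^\top)(y-x)\|\le0.3\|y-x\|$ on $\mathcal B$, which proves the first claim. It also shows that $\pi|_\M$ is a local diffeomorphism at each point of $\mathcal B$. Points with $\|x-p\|=1/10$ have $\|\pi(x)\|>1/20$. So $\pi(\mathcal B)$ meets the ball of radius $1/20$ in a nonempty set that is both closed and relatively open, and hence contains it.

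At $x=f(u)$ we have $Df(u)=\Pi_xU(U^\top\Pi_xU)^{-1}$ and $U^\top\Pi_xU\succeq\frac45I$. Thus \eqref{eq:tangent} bounds $\Lip(Df)$. Finally, $f$ maps the ball of radius $a/2$ into the ball of radius $a$ about $p$, and it does not decrease volume.
\end{proof}

\begin{lemma}\label{lem:sample}
Let $X$ be $h$-dense with $h\le c$, and let $p\in X$. From $X$ and $h$ one can determine a matrix $U$ as in Lemma~\ref{lem:graph} and, for each $u\in[-5r,5r]^d$, a vector $\tilde f(u)$ with $\|\tilde f(u)-f(u)\|\le Ch^2$.
\end{lemma}

\begin{proof}
Put $a=1/40$ and assume $h\le a^2/8$. Choose a $d$-dimensional subspace $T$ minimizing the largest value of $\dist(x-p,T)$ over samples $x$ within $a$ of $p$. By \eqref{eq:federer}, the minimum is at most $a^2/2$. Let $t\in T_p\M$ be a unit vector. Lemma~\ref{lem:graph}, applied with a frame of $T_p\M$, and \eqref{eq:federer} give $x\in\M$ with $\|x-p\|\le a/2$ and $\|x-p-at/4\|\le a^2/8$. Using a sample within $h$ of $x$, we find $\dist(at/4,T)\le a^2$, so $\dist(t,T)\le1/10$. The two subspaces have equal dimension, so any orthonormal frame $U$ of $T$ has the required property.

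Now consider the samples $x_j\in\mathcal B$ with $\|\pi(x_j)-u\|\le3h$. For each unit vector $e\in\RR^d$, a sample within $h$ of $f(u+2he)$ is one of them, and it satisfies $\langle\pi(x_j)-u,e\rangle\ge h$. No hyperplane separates $u$ from the points $\pi(x_j)$, so $u$ is a convex combination $\sum_j\xi_j\pi(x_j)$. Put $\tilde f(u)=\sum_j\xi_jx_j=\sum_j\xi_jf(\pi(x_j))$. In the Taylor expansion at $u$ the linear terms cancel, leaving an error of at most $Ch^2$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}.}
We use the notation of Section~\ref{sec:arch}.

\emph{Step 1: sampling and size.} We argue as in~\cite{NSW}. By the volume bound in Lemma~\ref{lem:graph}, a maximal $h/2$-separated subset of $\M$ has at most $CKh^{-d}$ points. The ball of radius $h/2$ about each of them has probability at least $ch^d/K$. Hence $X$ fails to be $h$-dense with probability at most $CKh^{-d}\exp(-cnh^d/K)\le\nu$. The rest of the proof is deterministic and assumes $h$-density.

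Every point of $\M$ is within $r/2$ of a center $p_i$, and $k\le CK$. By Lemma~\ref{lem:graph}, the centers within $1/10$ of a given center project to an $r/8$-separated subset of the unit ball of $\RR^d$. There are at most $C$ of them, so $L\le C$.

Choose $J$ with $2^{-J}\le h<2^{1-J}$. One affine change of variables takes the cubes $o_i+[-5r,5r]^d$ to the cubes of $\Omega$. Lemmas~\ref{lem:graph} and~\ref{lem:sample} and Theorem~\ref{thm:local} now give \eqref{eq:psi}. Since $k2^{Jd}\le CN$, the network $\psi$ has size $O(\Psi(K,N))$. All other parts of a stage have size $O(mk)$. The CAE contains $O(L^2)$ copies of these modules, so its size is $O(\Psi(K,N))$.

\emph{Step 2: the stages stay close to the identity.} We show that there are constants $A_0\le A_1\le\dots\le A_L$, depending only on $d$, such that for all sufficiently small $h$
\begin{equation}\label{eq:induction}
\sup_\M\|F_\alpha-\id\|\le A_\alpha h^2,\qquad \Lip\big((F_\alpha-\id)|_\M\big)\le A_\alpha h .
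\end{equation}
This is clear for $\alpha=0$. Assume it for $\alpha-1$. Write $F'=F_{\alpha-1}$ and $g=F'-\id$, and take $h\le1$ so small that $A_{\alpha-1}h\le r/4$. For $i\in\I_\alpha$ put $O_i=f_i([-4r,4r]^d)$. We use two observations.
\begin{enumerate}
\item[(O1)] If $x\in O_i$, then $\|F'(x)-p_i\|\le9r\sqrt d<1/100$. So $s_i(F'(x))=1$ and the other selectors of this color vanish. Thus $\phi_\alpha(F'(x))=o_i+\pi_i(F'(x))\in o_i+[-5r,5r]^d$, and $\chi_\alpha\circ F'$ is $C$-Lipschitz on $O_i$.
\item[(O2)] If $x\in\M$ and the $i$th term of $\chi_\alpha(F'(x))$ is positive, then every $\bar x\in\M$ within $r$ of $x$ lies in $O_i$. Indeed, $\|\bar x-p_i\|\le1/25+2r<1/10$ and $\|\pi_i(\bar x)\|_\infty<4r$, so Lemma~\ref{lem:graph} applies.
\end{enumerate}
For $x\in O_i$, put $u=\pi_i(x)$ and $\delta=U_i^\top g(x)$. By (O1), the displacement $y(x)=\psi(\phi_\alpha(F'(x)))-F'(x)$ equals
\[
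\big[\psi(o_i+u+\delta)-f_i(u+\delta)\big]+\big[f_i(u+\delta)-f_i(u)\big]-g(x).
\]
By \eqref{eq:psi}, the first bracket has norm at most $Ch^2$ and is $Ch$-Lipschitz in $x$. The second has norm at most $2\|\delta\|$. Its values at $(u,\delta)$ and $(\bar u,\bar\delta)$ differ by at most $C\|\delta\|\|u-\bar u\|+2\|\delta-\bar\delta\|$, because $Df_i$ is Lipschitz. With $A'=C(1+A_{\alpha-1})$, we conclude that
\[
\|y\|\le A'h^2,\qquad\Lip(y)\le A'h\qquad\text{on }O_i .
\]
Fix $\gamma_\alpha=A'h^2$. The increment is $F_\alpha-F'=\gamma_\alpha H(\chi_\alpha\circ F',y/\gamma_\alpha)$. By Lemma~\ref{lem:fade}, it is bounded by $CA'h^2$ on $\M$, is $CA'h$-Lipschitz on each $O_i$, and vanishes where $\chi_\alpha\circ F'=0$.

Consider two points of $\M$ at distance at most $r$. By (O2), either the increment vanishes at both or both lie in one $O_i$. For points at distance greater than $r$, the uniform bound controls the difference quotient. The increment is therefore $CA'h$-Lipschitz on all of $\M$, which proves \eqref{eq:induction}.

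Since $L\le C$, we can choose the constant in $h=c\sqrt\epsilon$ so that $A_Lh\le r/4$ and $F=F_L|_\M$ satisfies $\sup\|F-\id\|\le\epsilon$ and $\Lip(F-\id)\le\sqrt\epsilon$.

\emph{Step 3: exactness.} Keep the notation $F'=F_{\alpha-1}$. By (O1) and (O2), $\M_\alpha$ is the disjoint union over $i\in\I_\alpha$ of the open sets
\[
\M_{\alpha,i}=\{x\in O_i:\|\pi_i(F'(x))\|_\infty<r\}.
\]
Each point of $\M$ within $r/2$ of $p_i$ lies in $\M_{\alpha,i}$, so the charts cover $\M$. In the coordinate $u\in[-4r,4r]^d$ on $O_i$, the map $\E_\alpha-o_i$ is
\[
u\mapsto u+\delta(u),\qquad\delta=U_i^\top g\circ f_i,\qquad\|\delta\|\le r/4,\quad\Lip(\delta)\le1/2 .
\]
It is bi-Lipschitz. It attains every $z\in(-r,r)^d$, because $u\mapsto z-\delta(u)$ is a contraction of $[-4r,4r]^d$ into itself. Hence $\E_\alpha:\M_\alpha\to\Z_\alpha$ is a homeomorphism.

For $x\in\M_\alpha$ we have $\chi_\alpha(F'(x))=1$ and $\|y(x)\|\le\gamma_\alpha$. Lemma~\ref{lem:fade} gives $F_\alpha(x)=F'(x)+y(x)=\psi(\E_\alpha(x))$. By \eqref{eq:ED}, $\D_\alpha\circ\E_\alpha(x)=F(x)$. In particular $\widehat\M=F(\M)$, so all conditions of Definitions~\ref{def:faithful} and~\ref{def:exact} hold. This proves (a).

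\emph{Step 4: small depth.} For (b), take for $\psi$ the second network of Theorem~\ref{thm:local}. Let $\mathcal H$ be the span of its nodal values, the centers $p_i$ and the columns of the $U_i$. Then $m'=\dim\mathcal H\le\min\{m,CN\}$. Replace $F_0$ by the orthogonal projection $\Pi$ onto $\mathcal H$. On $O_i$,
\[
\Pi x-x=(I-\Pi)\big[\psi(o_i+\pi_i(x))-f_i(\pi_i(x))\big].
\]
Any two points of $\M$ at distance at most $r$ lie in a common $O_i$. So \eqref{eq:psi} gives \eqref{eq:induction} for $\alpha=0$ with $A_0=C$.

Run all stages in orthonormal coordinates on $\mathcal H$, using Lemma~\ref{lem:fade} in dimension $m'$, and end each decoder with the inclusion of $\mathcal H$ in $\RR^m$. Steps 2 and 3 apply unchanged. The size is $O(mm'+m'N)=O(mN)$. Every module except $\rho$ and $H$ has bounded depth, so the depth is $O(\log 2m')$. \qed

\subsection{Lower bounds}

We use Warren's theorem in the following form \cite{Warren,GJ}: $s$ real polynomials of degree at most $\Delta$ in $t$ variables take at most $(8e\Delta s)^t$ sign vectors in $\{-1,0,1\}^s$.

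In this subsection, size counts only the networks $\G_\alpha$ and $\D_\alpha$. If the size is at most $W$, then $m\le W$ and $L\le W$. There are at most $W^{CW}$ architectures of this size, since each node and edge is specified by a bounded number of indices of size $O(W)$. An \emph{activation pattern} declares each ReLU to be either the identity or zero. For a given architecture there are at most $W2^W\le4^W$ pairs of a chart and a pattern. Once such a pair is fixed, the value of each node before activation is affine in the latent input $z$. It is a polynomial of degree at most $W+1$ in $z$ and the parameter vector $\theta\in\RR^W$.

\begin{lemma}\label{lem:count}
Let $R\ge1\ge\epsilon$. Let $\mathcal Y$ be a set of $k$-tuples of points of $[-R,R]^m$, any two of which are at distance at least $4\epsilon$ in some entry. Suppose that for each tuple there is a CAE of size at most $W$ whose decoded set contains a point within $\epsilon$ of every entry. Then
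\[
\log|\mathcal Y|\le CW(k+\log W)+(W+dk)\log(CkW^3R/\epsilon).
\]
\end{lemma}

\begin{proof}
For each tuple choose a CAE and $k$ latent points that decode to within $\epsilon$ of the entries. Record the architecture, and the chart and pattern of each latent point. There are at most $W^{CW}4^{Wk}$ records. Given the record, the $km$ decoded coordinates are polynomials of degree at most $W+1$ in $W+dk$ variables. Compare each with every multiple of $\epsilon/m$ in $[-3R,3R]$. This gives at most $Ckm^2R/\epsilon$ polynomials. Two tuples with the same record and the same signs have corresponding decoded points within $\epsilon$ of each other. Their entries are then within $3\epsilon$, so the tuples coincide. Warren's bound finishes the proof.
\end{proof}

We next describe the hard manifolds. Let $\M_0$ be a union of $k_0=\lfloor K/C_1\rfloor\ge1$ translates of the round $d$-sphere of radius $2$ in $\RR^{d+1}\subset\RR^m$, centered at distinct points of $10\ZZ^m$. Here $C_1$ is $1.1^d$ times the volume of one sphere. By \eqref{eq:federer}, $\M_0$ has reach at least $2$. Unless stated otherwise, the centers are $0,10e_1,20e_1,\dots$

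For $0<h\le1$, let $x_1,\dots,x_k$ be a maximal $2h$-separated subset of $\M_0$, so that $k\asymp Kh^{-d}$. Fix a smooth $\zeta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. Let $\mathcal N_j$ be the closed ball of radius $\kappa h^2$ in the $(m-d)$-dimensional normal space of $\M_0$ at $x_j$. For $v\in\prod_j\mathcal N_j$, put
\[
\Phi_v(x)=x+\sum_j\zeta(\|x-x_j\|/h)\,v_j,\qquad\M_v=\Phi_v(\M_0).
\]

\begin{lemma}\label{lem:bumps}
For a small absolute constant $\kappa\le1/8$, every $\M_v$ belongs to $\mathfrak M$, and
\[
\dist(x_j+w,\M_v)=\|w-v_j\|\qquad(w\in\mathcal N_j).
\]
Each $\mathcal N_j$ contains a $4\epsilon$-separated set of at least $(\kappa h^2/(4\epsilon))^{m-d}$ points.
\end{lemma}

\begin{proof}
The bumps are nonzero on disjoint balls. So for small $\kappa$ we have $\|D\Phi_v-I\|\le1/10$ and $\Lip(D\Phi_v)\le1/10$. Thus $\Phi_v$ is a diffeomorphism of $\RR^m$, and $\M_v$ has volume at most $K$. For $x,y\in\M_0$, the distance from $\Phi_v(y)-\Phi_v(x)$ to $D\Phi_v(x)T_x\M_0$ is at most
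\[
\Big(\frac{1.1}4+\frac1{20}\Big)\|y-x\|^2\le\frac12\|\Phi_v(y)-\Phi_v(x)\|^2 .
\]
By \eqref{eq:federer}, $\M_v$ has reach at least $1$.

The point $x_j+v_j$ lies on $\M_v$. If $x\in\M_0$ is within $h/2$ of $x_j$, then $\Phi_v(x)=x+v_j$. As $w-v_j$ is a normal vector of length less than $2$, \eqref{eq:federer} gives $\|x_j+w-v_j-x\|\ge\|w-v_j\|$. For all other $x\in\M_0$,
\[
\|x_j+w-\Phi_v(x)\|\ge h/2-2\kappa h^2\ge2\kappa h^2\ge\|w-v_j\| .
\]
The last assertion follows by comparing volumes for a maximal separated set.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:lower}(a).}
Let $W$ be the least integer such that every $\M\in\mathfrak M$ has a two-sided $\epsilon$-faithful CAE of size at most $W$. We bound $W$ below by each term of $\Psi$. Note that $m-d\ge m/(d+1)$.

\emph{Step 1: $W\ge cmK$.} Let the centers of the $k_0$ spheres range over the ordered tuples of distinct points of $10\ZZ^m\cap[-R/2,R/2]^m$. On each sphere, mark the center plus $2e_1$. For large $R$ this gives at least $(cR)^{mk_0}$ tuples to which Lemma~\ref{lem:count} applies. Divide its conclusion by $\log R$ and let $R\to\infty$. We get $mk_0\le W+dk_0$, as required.

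\emph{Step 2: $W\ge c\sqrt{mN}$.} Choose $h$ with $\kappa h^2=8\epsilon$, so that $k\asymp N$. Take $4\epsilon$-separated sets $Y_j\subset\mathcal N_j$ of $2^{m-d}$ points each, and let $v$ range over $\prod_jY_j$. Let $\mathcal A$ be a $1/2$-net of the unit sphere of $\RR^m$ with at most $5^m$ points. For $w\in Y_j$, the polytope
\[
\mathcal P_{j,w}=\{y:\langle a,y-x_j-w\rangle\le\epsilon\text{ for all }a\in\mathcal A\}
\]
lies between the closed balls of radii $\epsilon$ and $2\epsilon$ about $x_j+w$. By Lemma~\ref{lem:bumps} and Definition~\ref{def:faithful}, the decoded set of a representation of $\M_v$ meets $\mathcal P_{j,w}$ if and only if $w=v_j$. So the list of polytopes that it meets determines $v$. We count the possible lists.

Fix an architecture. The decoded set meets $\mathcal P_{j,w}$ exactly when, for some chart $\alpha$ and some pattern, a system of at most $W+1+5^m$ linear inequalities in $z\in\RR^d$ is solvable. The system consists of the weak sign conditions of the pattern, the condition $\G_\alpha(z)>0$, and the condition $\D_\alpha(z)\in\mathcal P_{j,w}$. Its coefficients are polynomials in $\theta$ of degree at most $W+1$.

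Solvability depends only on the signs of the minors of the augmented matrix. To see this, homogenize the system with a variable $z_0>0$. By Motzkin's transposition theorem, it is unsolvable exactly when some nonnegative combination of its rows, with positive weight on a strict row, vanishes. Such a combination can be chosen with support on a minimal dependent set of rows. The signs of the minors determine these sets and, by Cramer's rule, the signs of their coefficients.

Over all polytopes, charts and patterns, the number of minors is at most
\[
k2^m\cdot4^W\cdot\big(C(W+5^m)\big)^{d+1}\le ke^{CW},
\]
and their degrees are $O(W)$. Warren's bound, summed over architectures, gives
\[
(m-d)k\log2\le CW(W+\log k).
\]
If $W\ge\log k$, then $W\ge c\sqrt{mk}$. Otherwise $W\ge cmk/\log k\ge c\sqrt{mk}$.

\emph{Step 3: $W\ge cm\Lambda$, where $\Lambda=\log(1+N/\log m)$.} Let $A=A(d)$ be large. By Steps 1 and 2 we may assume $\Lambda\ge A\max\{K,\sqrt{N/m}\}$. We may also assume $W\le m\Lambda$. Since $\Lambda\le CN^{1/4}$, we have $m\ge A^2N/\Lambda^2\ge\sqrt N$. Hence $K$, $1/\epsilon$ and $W$ are all at most $m^C$.

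This time choose $h$ by $Kh^{-d}=K+\log m$, so that $k\asymp K+\log m$. Then
\[
\frac d2\log\frac{h^2}\epsilon=\log\frac N{K+\log m}\ge\Lambda-1-2K\ge\frac\Lambda2 .
\]
For large $A$ it follows that $\log(\kappa h^2/(4\epsilon))\ge\Lambda/(2d)$. By Lemma~\ref{lem:bumps}, the tuples $(x_j+v_j)_{j\le k}$ contain a family $\mathcal Y$ as in Lemma~\ref{lem:count}, with $R=CK$ and $\log|\mathcal Y|\ge ckm\Lambda$. That lemma gives
\[
ckm\Lambda\le CW(k+\log m)+C(W+k)\log m\le CWk,
\]
where we used $\log m\le Ck$ and $\log m\le W$. Dividing by $k$ completes the proof. \qed

\paragraph{Proof of Theorem~\ref{thm:lower}(b).}
Take $\kappa h^2=8\epsilon$ again, and form $k'=\lfloor k/2\rfloor\asymp N$ disjoint pairs from the points $x_j$. Since $\epsilon\le c$, we may assume $k'\ge8$. Select one point of each pair independently and uniformly at random. At a selected point let $v_j$ be $8\epsilon$ times the outward radial unit vector of its sphere, and put $v_j=0$ elsewhere.

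The \emph{cell} of a pair is the union of the two open balls of radius $h$ about its points. The diffeomorphism $\Phi_v$ maps each of these balls onto itself. All the bumps are congruent. Hence the volume of $\M_v$ does not depend on the selection, and every cell has the same probability $q\le1/k'$ under every selection.

Let $Y$ be the number of cells without a sample, and put $\mu=\mathbb EY=k'(1-q)^n$. From $1-2q\le(1-q)^2$ we get $\mathbb EY^2\le\mu+\mu^2$, so $\Pr(Y>0)\ge\mu/(1+\mu)$.

Suppose $Y>0$. Given the sample and the selections in all other cells, the selection in the first empty cell is still uniform. By Lemma~\ref{lem:bumps}, the two possible manifolds are at Hausdorff distance at least $8\epsilon$, so no CAE is two-sided $\epsilon$-faithful for both. Any procedure, randomized or not, therefore has $\nu\ge\mu/(2+2\mu)$. As $\nu\le1/4$, this forces $\mu\le4\nu$. Finally, $(1-q)^n\ge e^{-2n/k'}$ yields
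\[
n\ge\frac{k'}2\log\frac{k'}{4\nu}\ge cN\log\frac N\nu ,
\]
which is the claimed bound. \qed

\end{document}
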